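# Simultaneous Local Variable Selection and its Minimax Cost in Varying Coefficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local variable selection in a varying coefficient regression produces a map of where each covariate matters, but its oracle properties are usually stated for one location at a time. We ask what it costs, in mean integrated squared error, to guarantee the whole map: with probability $1-\delta$, every covariate must be excluded from every translate of a convex region $rB$ on which its coefficient vanishes. The minimax rate under this constraint is found for every convex shape $B$, every dimension and every Hölder smoothness. The cost is governed by the smallest cap of the region rather than by its volume. For twice differentiable surfaces in the plane and fixed $\delta$, the usual rate $n^{-2/3}$ survives exactly when $r$ is at least of order $n^{-1/6}(\log n)^{5/8}$ if $B$ is a disc, and $n^{-1/6}(\log n)^{5/6}$ if $B$ is a polygon. When $r$ is of larger order, a new method of local grouped scanning matches the risk of the oracle to first order, uniformly over the smoothness class. Otherwise no method with the guarantee does so.

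*Keywords:* familywise error rate, local polynomial regression, Macbeath region, minimax rate, oracle property, varying coefficient model

## 1. Introduction

A varying coefficient regression (VCR) model lets the effect of each covariate change smoothly with location (Hastie and Tibshirani, 1993). A covariate may then be relevant in one part of the domain and irrelevant in another, which global selection methods such as that of Wang and Xia (2009) cannot express. Brooks, Zhu and Lu (2014) proposed local adaptive grouped regularization (LAGR), which selects a coefficient together with its gradient in each local linear fit. They gave oracle properties at a fixed location, and they summarized their data analysis by a map of the selected covariates. Local selection has since been studied with penalized local polynomials (Kong, Bondell and Wu, 2015), for areal counts (Thakur, Zhao and Bandyopadhyay, 2026), and for piecewise constant coefficients (Huang et al., 2026).

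A map is read at all locations at once. It is therefore natural to require that, with high probability, no covariate appears anywhere in a region where it has no effect. Here we ask how much estimation accuracy must be given up for this guarantee, and how small the protected regions can be before anything is given up.

In parametric regression such guarantees are expensive. Consistent selection makes the normalized maximal risk diverge, so that the oracle property is never uniform (Yang, 2005; Leeb and Pötscher, 2008). In dense high-dimensional models, avoiding all false selections costs a logarithmic factor (Song and Cheng, 2018). Superefficiency at a point is similarly costly in nonparametric regression (Brown and Low, 1996). The work closest to ours is that of Cai and Low (2005). They showed in one dimension that this last cost disappears when risk is averaged over a given interval longer than a logarithmic multiple of the bandwidth. Simultaneous statements about null regions have also been developed in multiple testing (Perone Pacifico et al., 2004; Chevalier et al., 2021). To our knowledge, their cost in estimation risk has not been determined.

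We determine that cost up to constants. The one-dimensional theory suggests that a null region can be protected for free once it holds about $\log n$ kernel windows. This is false in every higher dimension, because a region of unknown position can reach into a thin ridge of signal with only a small cap. The minimax rate is an explicit function of the smallest cap volume, so that round regions are cheaper to protect than regions with corners. We also find the exact condition under which the oracle property, measured by integrated risk, can hold uniformly together with the guarantee. Finally, we show that a selection-consistent method that looks through a single kernel window, as LAGR does, cannot attain even the usual minimax rate.

Section 2 describes the model and the guarantee, and Section 3 gives the minimax cost. Section 4 presents local grouped scanning (LGS) and its oracle property. Section 5 contains conclusions and discussion. The proofs and supporting lemmas are in the appendices.

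## 2. Varying Coefficient Regression

### 2.1. Model

Let $\mathcal D=[0,1]^d$. For $i=1,\dots,n$ we observe a location $s_i\in\mathcal D$, covariates $X_i\in\mathbb R^p$, and a response
$$Y_i=X_i^T\beta(s_i)+\varepsilon_i .$$
The errors are independent $N(0,\sigma^2)$ variables, independent of the *design* $\{(s_i,X_i)\}$. All covariates, including any intercept, are subject to selection.

Fix $\alpha,M>0$. Let $\mathcal F$ be the class of $\beta$ whose components have continuous partial derivatives up to order $\lceil\alpha\rceil-1$ and satisfy
$$|\beta_j(s)|\le M,\qquad |\beta_j(x)-P_{j,s}(x)|\le M\|x-s\|^\alpha\qquad(s,x\in\mathcal D).$$
Here $P_{j,s}$ is the Taylor polynomial of $\beta_j$ at $s$ of degree $\lceil\alpha\rceil-1$. The setting of Brooks, Zhu and Lu (2014) corresponds to $\alpha=d=2$. Accuracy is measured by
$$\operatorname{MISE}(\hat\beta,\beta)=E_\beta\int_{\mathcal D}\|\hat\beta(s)-\beta(s)\|^2\,ds.$$
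With $h=n^{-1/(2\alpha+d)}$, the unconstrained minimax rate is the classical $h^{2\alpha}$ (Stone, 1982).

### 2.2. Coefficient Estimation via Local Polynomials

Let $U(x)$ list the $q$ monomials of degree less than $\alpha$, beginning with $1$. For a kernel $K$ and a location $s$, put
$$K_i=K\{(s_i-s)/h\},\qquad Z_i=X_i\otimes U\{(s_i-s)/h\},\qquad \Gamma(s)=(nh^d)^{-1}\sum_iK_iZ_iZ_i^T.$$
The entries of $Z_i$ form $p$ groups of size $q$. When $\alpha=2$ these are the groups used by LAGR.

For $A\subset\{1,\dots,p\}$, minimize $\sum_iK_i(Y_i-Z_i^T\zeta)^2$ with the groups of $\zeta$ outside $A$ held at zero. The first entries of the $p$ groups form the local polynomial estimate $\tilde\beta^A(s)$ (Fan and Gijbels, 1996). To keep its risk finite, we set $\tilde\beta^A(s)=0$ when the smallest eigenvalue of $\Gamma(s)$ is below $1/n$.

### 2.3. Simultaneous Selection

Let $B$ be a compact convex subset of the unit ball that contains the ball of radius $\rho>0$ about the origin. A *probe* at resolution $r$ is a set $z+rB$ contained in $\mathcal D$. The *null region* $N_j$ is the union of all probes on which $\beta_j$ vanishes identically. Thus $N_j$ is the morphological opening of the zero set, a construction used in set estimation by Walther (1997).

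An estimator is called *$(r,\delta)$-valid* if
$$\Pr{}_\beta\{\hat\beta_j(s)=0\text{ for all }j\text{ and all }s\in N_j\}\ge1-\delta\qquad\text{for every }\beta\in\mathcal F. \tag{1}$$
Nothing is assumed about the geometry of the zero sets or the size of the nonzero coefficients. Unlike the spatial tolerance of Chevalier et al. (2021), requirement (1) protects a null region all the way to its edge.

## 3. The Cost of Simultaneous Selection

### 3.1. Minimax Rate

The smallest volume of a cap of depth $\tau$ in $B$ is
$$v(\tau)=\min_{\|u\|=1}\operatorname{vol}\Big\{x\in B:\ u^Tx\ge\max_{y\in B}u^Ty-\tau\Big\}.$$
Let $L=\log(n/\delta)$ and $\ell=(L/n)^{1/(2\alpha+d)}$. Define the critical depth $t$ and the cost $\psi$ by
$$n\,t^{2\alpha}\,r^d\,v(t/r)=L,\qquad \psi=\min\{\ell^{2\alpha},\ t^{2\alpha+1}/r\}. \tag{2}$$
The first equation has a unique positive solution, since $v$ is positive, continuous and nondecreasing.

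We use the following regularity conditions.

- **(C.1)** The kernel is bounded and nonnegative, vanishes outside the unit ball, and is bounded away from zero near the origin.
- **(C.2)** The pairs $(s_i,X_i)$ are independent and identically distributed, and $X_i$ is bounded. The density $f$ of $s_i$ is continuous and positive on $\mathcal D$. The matrix $\Psi(s)=E(X_iX_i^T\mid s_i=s)$ is continuous and positive definite on $\mathcal D$.
- **(C.3)** The quantities $p,d,\alpha,M,\sigma$ and the shape $B$ are fixed and known.
- **(C.4)** The sequences $r=r_n\in(0,1/8]$ and $\delta=\delta_n\in(0,1/4]$ satisfy $L=o(n)$.

Conditions (C.1) and (C.2) are standard for local polynomial regression. Condition (C.4) allows arbitrarily fine resolution and almost exponentially small error probability. Throughout, $c$ and $C$ are positive constants that do not depend on $n,r,\delta$ or $\beta$. The symbol $\asymp$ denotes equality up to such constants for large $n$.

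**Theorem 1 (Minimax cost).** *Under (C.1)–(C.4),*
$$\inf_{\hat\beta\ (r,\delta)\text{-valid}}\ \sup_{\beta\in\mathcal F}\operatorname{MISE}(\hat\beta,\beta)\asymp h^{2\alpha}+\psi.$$

To interpret (2), consider a ridge of signal with thickness $t$ and height $t^\alpha$. A hole the size of a cap lets a null probe enter the ridge. The information available for detecting that hole is of order $nt^{2\alpha}r^dv(t/r)$. When this is a small multiple of $L$, the possible holes cannot be ruled out simultaneously, and a valid estimator must delete a fixed fraction of the ridge. Ridges can be spaced at distances of order $r$, which gives the loss $t^{2\alpha+1}/r$. Theorem 1 shows that no configuration is worse.

### 3.2. Effect of the Shape

Shrinking a cap toward its apex, and comparing $B$ with a circumscribed ball, gives
$$v(x\tau)\le x^dv(\tau)\quad(x\ge1),\qquad c\tau^d\le v(\tau)\le C\tau^{(d+1)/2}\quad(\tau\le1). \tag{3}$$
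Suppose that $v(\tau)\asymp\tau^\kappa$ for $\tau\le1$. Balls have $\kappa=(d+1)/2$ and polytopes have $\kappa=d$. By (3) these are respectively the cheapest and the most expensive shapes. Solving (2) yields
$$\frac{\psi}{h^{2\alpha}}\asymp\min\Big[L^{\frac{2\alpha}{2\alpha+d}},\ \Big\{\frac{L}{(r/h)^\gamma}\Big\}^{\frac{2\alpha+1}{2\alpha+\kappa}}\Big],\qquad \gamma=d-\frac{2\alpha(\kappa-1)}{2\alpha+1}.$$
The usual rate is therefore retained if and only if $L=O\{(r/h)^\gamma\}$. Counting the kernel windows in a probe would suggest $\gamma=d$, which is correct only for $d=1$. Table 1 gives the planar case.

| | Disc | Convex polygon |
|---|---|---|
| Order of $\psi$ for $r\le\ell$ | $(L/n)^{2/3}$ | $(L/n)^{2/3}$ |
| Order of $\psi$ for $r\ge\ell$ | $(L/n)^{10/11}r^{-16/11}$ | $(L/n)^{5/6}r^{-1}$ |
| Smallest order of $r$ retaining $n^{-2/3}$, for fixed $\delta$ | $n^{-1/6}(\log n)^{5/8}$ | $n^{-1/6}(\log n)^{5/6}$ |
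| Largest order of $\log(1/\delta)$ retaining $n^{-2/3}$, for fixed $r$ | $n^{4/15}$ | $n^{1/5}$ |

*Table 1. The cost of simultaneous selection when $\alpha=d=2$.*

## 4. Local Variable Selection with LGS

### 4.1. Local Grouped Scanning

Partition $\mathcal D$ into cubic *blocks* of side $w$, and each block into cubic *cells* of side $b$. Let $\theta\in(0,1]$, $k=q(w/b)^d$ and $a=\sqrt d\,w/\rho$, and suppose that $a<r$. The difference of any two points of a block lies in $aB$. The method has three steps.

*Step 1: group statistics.* Within each cell, with center $s_0$, regress $Y_i$ on $X_i\otimes U\{(s_i-s_0)/b\}$ by least squares. For a block $G$, let $\sigma^2T_{jG}$ be the total increase in the residual sums of squares of its cells when group $j$ is deleted. Put
$$\Delta_G=\sigma^{-2}M^2(\sqrt d\,b)^{2\alpha}\sum_{s_i\in G}\|X_i\|_1^2,\qquad V_{jG}=\{T_{jG}-(1+\theta)k-2\Delta_G\}_+ .$$

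*Step 2: scanning.* Consider each block center $z$ with $z+(r-a)B\subset\mathcal D$. It is *accepted* for covariate $j$ if
$$\sum_{G\subset z+(r-a)B}V_{jG}\le\lambda,\qquad \lambda=\frac4\theta\Big\{L+\log(pw^{-d})+(2r/w)^de^{-k\theta^2/8}\Big\}. \tag{4}$$
Let $\hat N_j$ be the union of the blocks that meet $z+(r+a)B$ for some accepted $z$.

*Step 3: refitting.* Put $\hat A(s)=\{j:s\notin\hat N_j\}$ and $\hat\beta(s)=\tilde\beta^{\hat A(s)}(s)$.

The same observations are used for selection and refitting. The ingredients have precedents in block thresholding (Cai, 1999), sums of thresholded squares (Fan, 1996), geometric scanning (Arias-Castro, Donoho and Huo, 2005), and unions of accepted null sets (Perone Pacifico et al., 2004). The difficulty is that a union of accepted probes can hide much more signal than any one of them does.

### 4.2. Tuning Parameter Selection

Let
$$\eta=\min\Big[1,\ \max\big\{(\log\log n)^{-1},\ (\psi/h^{2\alpha})^{1/(4\alpha+d)}\big\}\Big].$$
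Writing $[x]_2$ for the smallest integer power of two that is at least $x$, take
$$\theta=\eta^{2\alpha+d},\qquad b=[\eta h]_2,\qquad w=\big[\max\{t,\ (rb^{2\alpha})^{1/(2\alpha+1)}\}\big]_2. \tag{5}$$
We use LGS when $r\ge C_0t$, where $C_0=52\lceil\alpha\rceil\sqrt d/\rho$. At finer resolutions $\psi\asymp\ell^{2\alpha}$, and ordinary hard thresholding attains the rate in Theorem 1.

### 4.3. Oracle Property

**Theorem 2 (Validity and optimal rate).** *For every $n$, every design, every $\beta\in\mathcal F$ and any tuning parameters allowed in Section 4.1,*
$$\Pr{}_\beta(N_j\subset\hat N_j\text{ for all }j\mid\text{design})\ge1-\delta/n.$$
*Under (C.1)–(C.4), if $r\ge C_0t$, then LGS tuned by (5) has $\sup_{\beta\in\mathcal F}\operatorname{MISE}(\hat\beta,\beta)\le C(h^{2\alpha}+\psi)$ for large $n$.*

The *oracle* knows the null regions and computes
$$\beta^\circ(s)=\tilde\beta^{A^\circ(s)}(s),\qquad A^\circ(s)=\{j:s\notin N_j\}.$$
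If the zero sets are unions of probes, this is the local polynomial fit with the true local covariates at every location.

**Theorem 3 (Uniform oracle property).** *Assume (C.1)–(C.4) and $r\to0$. There is an $(r,\delta)$-valid sequence of estimators with*
$$\limsup_{n\to\infty}\ h^{-2\alpha}\sup_{\beta\in\mathcal F}\big\{\operatorname{MISE}(\hat\beta,\beta)-\operatorname{MISE}(\beta^\circ,\beta)\big\}\le0 \tag{6}$$
*if and only if $\psi=o(h^{2\alpha})$. In that case LGS tuned by (5) satisfies (6).*

*In the same case, fix $\beta\in\mathcal F$ and an interior point $s$ such that each $\beta_j$ is either nonzero at $s$ or zero on a neighborhood of $s$. Then $\Pr_\beta[\hat A(s)=\{j:\beta_j(s)\ne0\}]\to1$.*

**Theorem 4 (Selection through a single window).** *Assume (C.2). Suppose that, for a fixed $C_1$, the estimate $\hat\beta_1(s)$ uses only the design and the responses with $\|s_i-s\|\le C_1h$. Suppose also that, when $\beta=0$, $\Pr\{\hat\beta_1(s)=0\}\to1$ at every interior $s$. Then*
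$$h^{-2\alpha}\sup_{\beta\in\mathcal F}\operatorname{MISE}(\hat\beta,\beta)\to\infty.$$

By the last part of Theorem 3, LGS equals the oracle estimate at $s$ with probability tending to one, so it has the usual pointwise oracle property. Inequality (6) adds that its integrated risk is no larger than the oracle's to first order, even when the coefficients shrink or their zero sets move with $n$.

Theorem 4 is a localized form of the argument of Leeb and Pötscher (2008). It applies to LAGR with a bandwidth of order $h$ whenever LAGR is tuned within its window and is selection consistent.

## 5. Conclusions and Discussion

The cost of a simultaneous guarantee for a local selection map is determined by one geometric quantity, the smallest cap volume of the protected shape. At fine resolutions the guarantee forces the rate $(L/n)^{2\alpha/(2\alpha+d)}$. Beyond an explicit threshold it costs nothing to first order, and the oracle property holds uniformly. Between these regimes the rate depends on the shape.

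The guarantee in Theorem 2 holds in finite samples, but the risk results are asymptotic. The constants in (4) and (5) were chosen for the proofs, and we have not evaluated the method numerically. We have also taken $\alpha$, $M$ and $\sigma$ to be known. Adaptation to these quantities and extension to generalized linear models remain open.

## References

Arias-Castro, E., D. L. Donoho, and X. Huo (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51, 2402–2425.

Bárány, I. and D. G. Larman (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

Brooks, W., J. Zhu, and Z. Lu (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

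Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 898–924.

Cai, T. T. and M. G. Low (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* 33, 184–213.

Chevalier, J.-A., T.-B. Nguyen, B. Thirion, and J. Salmon (2021). Spatially relaxed inference on high-dimensional linear models. arXiv:2106.02590.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Amer. Statist. Assoc.* 91, 674–688.

Fan, J. and I. Gijbels (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall.

Hastie, T. and R. Tibshirani (1993). Varying-coefficient models. *J. Roy. Statist. Soc. B* 55, 757–796.

Huang, K., X. Peng, H. Sang, and L. Lu (2026). Consistent Bayesian local spatial feature selection with application to spatial multimodal omics. arXiv:2605.30658.

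Kong, D., H. D. Bondell, and Y. Wu (2015). Domain selection for the varying coefficient model via local polynomial regression. *Comput. Statist. Data Anal.* 83, 236–250.

Leeb, H. and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 269–293.

Perone Pacifico, M., C. Genovese, I. Verdinelli, and L. Wasserman (2004). False discovery control for random fields. *J. Amer. Statist. Assoc.* 99, 1002–1014.

Song, Q. and G. Cheng (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Thakur, D., L. Zhao, and S. Bandyopadhyay (2026). Local variable and neighborhood selection for firearm fatality in the Southeast USA. arXiv:2601.19044.

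Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Walther, G. (1997). Granulometric smoothing. *Ann. Statist.* 25, 2273–2299.

Wang, H. and Y. Xia (2009). Shrinkage estimation of the varying coefficient model. *J. Amer. Statist. Assoc.* 104, 747–757.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92, 937–950.

## Appendix A. Proofs of Theorems 1–2

The proofs use Lemmas 1–3 of Appendix C. Except in the first assertion of Theorem 2, $n$ is taken to be large.

Note that $\ell\to0$ and $\ell/h=L^{1/(2\alpha+d)}\to\infty$. From $\ell^{2\alpha+d}=t^{2\alpha}r^dv(t/r)$ and (3),
$$\begin{aligned} r\ge t&\ \Longrightarrow\ t\le C\ell,\quad r\ge c\ell,\quad \psi\asymp t^{2\alpha+1}/r;\\ r\le C_0t&\ \Longrightarrow\ t\ge c\ell,\quad \psi\asymp\ell^{2\alpha}.\end{aligned} \tag{A.1}$$

Consider a partition of $\mathcal D$ into cubes of side $b\ge h/\log n$. Call the design *regular* if every cube contains at most $Cnb^d$ observations and the Gram matrix of its regressors $X_i\otimes U\{(s_i-s_0)/b\}$ has smallest eigenvalue at least $cnb^d$. By (C.2), the corresponding expectations satisfy bounds of this form. Bernstein's inequality, applied entrywise, and a union bound show that the design is regular with probability at least $1-\exp(-n^c)$.

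### Proof of Theorem 1

**Upper bound.** If $r\ge C_0t$, apply Theorem 2. Otherwise $\psi\asymp\ell^{2\alpha}$.

In that case, fit the cellwise regressions on cubes of side $1/\lceil1/\ell\rceil$, which gives a piecewise polynomial estimate of each $\beta_j$. For a regular design, the error throughout a cube is at most $C\ell^\alpha+C\{\chi/(n\ell^d)\}^{1/2}$, where $\chi$ is conditionally $\chi^2_{pq}$. With conditional probability at least $1-\delta$, all these variables are at most $CL$. The error is then everywhere at most $C_2\ell^\alpha$ for a constant $C_2$.

Replace by zero every estimated value of modulus at most $C_2\ell^\alpha$, and return zero if the design is irregular. This estimator is valid at every resolution. Thresholding moves each value by at most $C_2\ell^\alpha$, so its MISE is at most $C\ell^{2\alpha}$.

**Reductions for the lower bound.** The bound $ch^{2\alpha}$ holds for all estimators. It follows from Assouad's lemma (Tsybakov, 2009, Theorem 2.12), applied to order $h^{-d}$ disjoint bumps in $\beta_1$ of width $h$ and height $ch^\alpha$. Each bump contributes a bounded Kullback–Leibler divergence.

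It remains to prove the bound $c\psi$, which we do whenever $\psi\ge h^{2\alpha}/\log n$.

We may assume $t\le r$. Indeed, if $t>r$, define $r'$ by $n(r')^{2\alpha+d}v(1)=L$. Then $r<r'\asymp\ell$, and the critical depth at resolution $r'$ equals $r'$. Since $r'B=(r'-r)B+rB$, validity at resolution $r$ implies validity at $r'$. The cost at both resolutions is of order $\ell^{2\alpha}$.

**Construction of the ridges.** Let $H$ be a cap of $rB$ with depth $t$, direction $u$ and volume $r^dv(t/r)$. It contains a translate of $(t/2)B$. By John's ellipsoid theorem, there are a point $x_0$ and a centered ellipsoid $\mathcal E$ with
$$x_0+\mathcal E\subset H\subset x_0+d\mathcal E.$$
Every semi-axis of $\mathcal E$ is therefore at least $\rho t/(2d)$.

Take a fixed nonzero smooth function supported in the open unit ball, transport it affinely to $x_0+\mathcal E$, and multiply it by $c_0t^\alpha$, where $c_0\le1$ is a small constant. The resulting bump $\phi$ satisfies
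$$\int\phi^2\asymp c_0^2t^{2\alpha}\operatorname{vol}(H)=c_0^2L/n. \tag{A.2}$$
Its derivatives of order $i\le\lceil\alpha\rceil$ are bounded by $Cc_0t^{\alpha-i}$. Any sum of disjointly supported translates of $\phi$ has the same derivative bounds. For small $c_0$ such a sum satisfies the conditions defining $\mathcal F$: use Taylor's theorem when $\|x-s\|\le t$, and bound each term separately otherwise.

Choose a maximal set $\mathcal Y\subset\{y\perp u:\|y\|\le1/4\}$ for which the sets $y+d\mathcal E$ are disjoint. By maximality, the sets $y+(2d\mathcal E\cap u^\perp)$ cover this $(d-1)$-dimensional ball. The central section of $\mathcal E$ has $(d-1)$-volume at most $C\operatorname{vol}(\mathcal E)/t$. Hence $|\mathcal Y|\ge ct/\operatorname{vol}(H)$. For $d=1$ this holds with $\mathcal Y=\{0\}$.

Let $s_*$ be the center of $\mathcal D$. Enumerate as $z_1,\dots,z_m$ the points $s_*+y+4riu$, with $y\in\mathcal Y$, $i\in\mathbb Z$ and $|4ri|\le1/4$. Then
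$$m\ge\frac{ct}{r\operatorname{vol}(H)}\ge\frac{cn\psi}{L}. \tag{A.3}$$
The bumps $\phi_l=\phi(\cdot-z_l)$ have disjoint supports, lying in parallel slabs of thickness $t$ and period $4r$.

Each $z_l+rB$ lies in $\mathcal D$, because $\sqrt2/4+1/8<1/2$. It meets only one slab, and meets that slab in $z_l+H\subset z_l+x_0+d\mathcal E$. Thus this probe contains the support of $\phi_l$ and meets no other support.

**The simultaneous constraint.** Put $\beta_1=\sum_l\omega_l\phi_l$, with independent Bernoulli$(1/2)$ variables $\omega_l$, and put $\beta_j=0$ for $j>1$. The likelihood factors over the supports. Given the data, the $\omega_l$ are therefore independent, with $\Pr(\omega_l=0\mid\text{data})=1/(1+\Lambda_l)$, where $\Lambda_l$ is the likelihood ratio for bump $l$.

Given the design and $\omega_l=1$, the variable $\log\Lambda_l$ is normal with variance $\sigma^{-2}\sum_iX_{i1}^2\phi_l(s_i)^2$ and mean equal to half that variance. By (A.2),
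$$E\{(\log\Lambda_l)_+\mid\omega_l=1\}\le Cc_0L.$$

Let $\pi=8\delta/m$. We claim that $\log\{1/(2\pi)\}\ge cL$, with $c$ independent of $c_0$. If $L>2\log n$, this follows from $\log(1/\delta)>L/2$. Otherwise (A.3) gives $m\ge ch^{-d}/\log^2n$, which also proves it.

Let $I_l$ indicate that $\Pr(\omega_l=0\mid\text{data})\ge\pi$. This event occurs whenever $\Lambda_l\le1/(2\pi)$. By Markov's inequality, for small enough $c_0$,
$$\Pr(I_l=1\mid\omega_l=1)\ge7/8.$$

For a valid estimator, let $D_l$ indicate that $\hat\beta_1^2$ has a positive integral over the support of $\phi_l$, and let $S=\sum_lD_lI_l$. If $D_l=1$ and $\omega_l=0$ for some $l$, the event in (1) fails. Posterior independence and the concavity of $x\mapsto1-(1-\pi)^x$ give
$$\delta\ge E\{1-(1-\pi)^S\}\ge\frac{ES}{m}\{1-(1-\pi)^m\}\ge\frac{ES}{m}(1-e^{-8\delta}).$$
Since $\delta\le1/4$, it follows that $ES\le0.3m$. Consequently
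$$E\sum_l\omega_l(1-D_l)\ge E\sum_l\omega_lI_l-ES\ge(7/16-0.3)m\ge m/8.$$
Each bump counted on the left contributes $\int\phi^2$ to the loss. By (A.2) and (A.3), the MISE averaged over $\omega$ is at least $c\psi$. ∎

### Proof of Theorem 2

**Validity.** Condition on the design. We have $T_{jG}=\|\Pi Y\|^2/\sigma^2$, where $Y$ holds the responses in $G$ and $\Pi$ is an orthogonal projection of rank at most $k$. On each cell, $\Pi$ projects onto the orthogonal complement of the other groups within the span of all groups. Thus $T_{jG}$ is noncentral chi-squared, with noncentrality $\nu$, say.

Expand the coefficients about the cell centers. This splits the mean of $Y$ into a polynomial part and a remainder of squared norm at most $\sigma^2\Delta_G$. If $\beta_j=0$ on $G$, then $\Pi$ annihilates the polynomial part, so $\nu\le\Delta_G$. In that case, with $x=\theta/4$,
$$\log Ee^{xT_{jG}}\le-\frac k2\log(1-2x)+\frac{x\nu}{1-2x}\le kx+2kx^2+2x\Delta_G.$$
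It follows that $Ee^{xV_{jG}}\le1+e^{-k\theta^2/8}$.

Different blocks are independent, and the sum in (4) has at most $(2r/w)^d$ terms. If $\beta_j$ vanishes on $z+(r-a)B$, Markov's inequality shows that $z$ is rejected with probability at most $e^{-L}w^d/p$. There are at most $pw^{-d}$ pairs $(j,z)$. Hence all such null pairs are accepted with probability at least $1-\delta/n$.

Finally, suppose that $\beta_j$ vanishes on a probe $z'+rB$, and let $z$ be the center of the block containing $z'$. Then
$$z+(r-a)B\subset z'+rB\subset z+(r+a)B.$$
This proves the first assertion.

**Sizes of the tuning parameters.** By (A.1), $r/h\ge c(\log n)^{1/(2\alpha+d)}$. By (5), $w/h\ge(\eta^{2\alpha}r/h)^{1/(2\alpha+1)}$. Thus $w/h$ and $k$ exceed a positive power of $\log n$, whereas $1/\theta\le(\log\log n)^{2\alpha+d}$. In particular $k\theta^2\ge\sqrt k$.

Also $r/w\le(w/b)^{2\alpha}$, so the last term in braces in (4) tends to zero. Using $r\ge C_0t$ and $b/r\to0$, we obtain
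$$\lambda\le CL/\theta,\qquad r\ge26\lceil\alpha\rceil a,\qquad a^{2\alpha+1}/r\le C(\psi+b^{2\alpha}),\qquad \theta k\asymp nw^db^{2\alpha}. \tag{A.4}$$

**Signal in one block.** Suppose that the design is regular. Then $\Pi$ has rank $k$, and $\Delta_G\le C\theta k$.

On a cell, let $\zeta_j$ be the coefficient vector of $P_{j,s_0}$ in the basis $U\{(\cdot-s_0)/b\}$. The norm of the projected polynomial part is the distance from its $j$th group to the span of the other groups. By the eigenvalue bound, its square is at least
$$cnb^d\|\zeta_j\|^2\ge cn\int_{\rm cell}P_{j,s_0}^2.$$
Summing over cells and allowing for the Taylor remainders gives $\nu\ge cn\int_G\beta_j^2-C\theta k$.

Write $T_{jG}=\chi+2\sqrt\nu\,\xi+\nu$, where conditionally $\chi\sim\chi^2_k$ and $\xi\sim N(0,1)$. Since $2\sqrt\nu\,\xi\ge-\nu/2-2\xi^2$,
$$\nu/2\le V_{jG}+\theta k+2\Delta_G+|\chi-k|+2\xi^2.$$
The last two terms have total conditional expectation at most $\sqrt{2k}+2\le C\theta k$. Hence there are random variables $F_{jG}\ge0$ with
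$$\int_G\beta_j^2\le CV_{jG}/n+F_{jG},\qquad EF_{jG}\le Cw^db^{2\alpha}. \tag{A.5}$$
For an irregular design take $F_{jG}=M^2w^d$. Its contribution to the expectation is negligible, so (A.5) holds without restriction.

**Signal in the deleted region.** Let $\hat N_j^+$ be the set of points of $\mathcal D$ within distance $h$ of $\hat N_j$. It is covered by the sets $z+(r+3a)B$ with $z$ accepted.

Apply Lemma 1 to the accepted centers, with $\tau=t/r$. Since $t\le a$, it gives a subset $S$ of them such that
$$\hat N_j^+\subset S+(r+4a)B,\qquad |S|\le\frac{Ct/r}{r^dv(t/r)}\le\frac{Cn\psi}{L}.$$
Every block that meets $z+(r-2a)B$ lies in $z+(r-a)B$. Since the $V_{jG}$ are nonnegative, (4), (A.4) and (A.5) give
$$\int_{S+(r-2a)B}\beta_j^2\le\frac{C|S|\lambda}{n}+\sum_GF_{jG}\le\frac{C\psi}{\theta}+\sum_GF_{jG}.$$
The sum is over all blocks, so its expectation is at most $Cb^{2\alpha}$.

Now apply Lemma 2 with $R=r-2a$ and $a'=6a$, as (A.4) permits. This yields
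$$E\int_{\hat N_j^+}\beta_j^2\le C(\psi/\theta+b^{2\alpha})\le C(\psi+\eta^{2\alpha}h^{2\alpha}). \tag{A.6}$$
The last step holds because either $\eta=1$ or $\psi\le\eta^{4\alpha+d}h^{2\alpha}$.

**Risk of the refit.** For a random function $g$, write $\|g\|_*^2=E\int_{\mathcal D}\|g(s)\|^2ds$. In the notation of Lemma 3, Fubini's theorem gives $\int_{\hat N_j}g_j^2\le C\int_{\hat N_j^+}\beta_j^2$. Lemma 3(a) and (A.6) then imply, uniformly over $\mathcal F$,
$$\|\hat\beta-\beta-e^{\hat A}\|_*^2\le C(\psi+\eta^{2\alpha}h^{2\alpha})+o(h^{2\alpha}). \tag{A.7}$$
By Lemma 3(b), $\|e^{\hat A}\|_*^2\le\sum_A\|e^A\|_*^2\le Ch^{2\alpha}$. The risk bound follows. ∎

## Appendix B. Proofs of Theorems 3–4

### Proof of Theorem 3

**Sufficiency.** Suppose that $\psi=o(h^{2\alpha})$. Then $\eta\to0$, and (A.1) shows that $r\ge C_0t$ eventually. The remainders in this part are uniform over $\mathcal F$.

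By (A.7), $\operatorname{MISE}(\hat\beta,\beta)=\|e^{\hat A}\|_*^2+o(h^{2\alpha})$. To handle the dependence between selection and refitting, put $I_{GA}=\int_G\|e^A(s)\|^2ds$. By Lemma 3(c), the conditional variance of $I_{GA}$ given the design is at most $Ch^{4\alpha}w^dh^d$. Therefore
$$\sum_G\sum_AE\big|I_{GA}-E(I_{GA}\mid\text{design})\big|\le Ch^{2\alpha}(h/w)^{d/2}=o(h^{2\alpha}).$$
The set $\hat A(s)$ is constant on each block. The last display and Lemma 3(b) thus give
$$\|e^{\hat A}\|_*^2=E\int Q_{\hat A(s)}(s)\,ds+o(h^{2\alpha}).$$
By Theorem 2, $\hat A(s)\subset A^\circ(s)$ for all $s$, except on an event of probability at most $1/n$. Since $Q_A$ increases with $A$ and is at most $Ch^{2\alpha}$,
$$\operatorname{MISE}(\hat\beta,\beta)\le\int Q_{A^\circ(s)}(s)\,ds+o(h^{2\alpha}). \tag{B.1}$$

For the oracle, apply Lemma 2 to the centers of all probes on which $\beta_j$ vanishes, with $R=r$ and $a'=h/\rho$. It gives $\int_{N_j}g_j^2\le Ch^{2\alpha+1}/r=o(h^{2\alpha})$. By Lemma 3,
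$$\operatorname{MISE}(\beta^\circ,\beta)=\int Q_{A^\circ(s)}(s)\,ds+o(h^{2\alpha}).$$
Together with (B.1), this proves (6).

**Selection at a point.** If $\beta_j$ vanishes near $s$, then $s\in N_j$ eventually, and Theorem 2 applies.

Suppose instead that $\beta_j(s)\ne0$. If $s\in\hat N_j$, some accepted center $z$ lies within $2r$ of $s$. By continuity, $\beta_j^2\ge\beta_j(s)^2/2$ on $z+(r-2a)B$ for large $n$. Hence (A.5) implies
$$cr^d\beta_j(s)^2\le C\lambda/n+\sum_{G\text{ within }3r\text{ of }s}F_{jG}.$$
By (2) and (A.4), the expectation of the right side is at most $Cr^d(t^{2\alpha}/\theta+b^{2\alpha})$. This is $o(r^d)$, because $t^{2\alpha+1}\le C\psi$ is polynomially small. Markov's inequality gives $\Pr(s\in\hat N_j)\to0$.

**Necessity.** If $s\in N_j$, continuity of the derivatives gives $P_{j,s}=0$, so $g_j(s)\le Ch^\alpha$. By Lemma 3, the oracle's mean squared error is therefore at most $Ch^{2\alpha}$ at every location. It is zero wherever $A^\circ(s)$ is empty.

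Suppose that $\psi/h^{2\alpha}$ is bounded away from zero along a subsequence. If $t>r$ along a further subsequence, then $\psi/h^{2\alpha}\to\infty$ there, and Theorem 1 contradicts (6).

We may therefore assume $t\le r$ and use the ridges from the proof of Theorem 1. The gaps between their slabs have width at least $3r$. Any point outside the slabs and farther than $2r$ from $\partial\mathcal D$ thus lies in a probe on which all coefficients vanish. For every $\omega$, it follows that
$$\operatorname{MISE}(\beta^\circ,\beta)\le Ch^{2\alpha}(t/r+r).$$
Now $t^{2\alpha+1}\ge r\psi$ and $r/h\to\infty$, so $t/h\to\infty$ along the subsequence. Since also $r\to0$, the last bound is $o(\psi)$. Every valid estimator has average MISE at least $c\psi$ over these coefficients, so (6) fails. ∎

### Proof of Theorem 4

Fix $x>0$. Let $\beta_1\equiv xh^\alpha$ and $\beta_j=0$ for $j>1$, which belongs to $\mathcal F$ for large $n$. Let $\Lambda$ be the likelihood ratio, relative to $\beta=0$, of the design and the responses in the window at $s$. Then
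$$E_0\Lambda^2=E\exp\Big(\sigma^{-2}x^2h^{2\alpha}\sum_{\|s_i-s\|\le C_1h}X_{i1}^2\Big)\le(1+Cx^2h^{2\alpha+d})^n\le e^{Cx^2}.$$
By the Cauchy–Schwarz inequality,
$$\Pr{}_\beta\{\hat\beta_1(s)\ne0\}\le\big[e^{Cx^2}\Pr{}_0\{\hat\beta_1(s)\ne0\}\big]^{1/2}\to0.$$
Dominated convergence gives $\operatorname{MISE}(\hat\beta,\beta)\ge\{1-o(1)\}x^2h^{2\alpha}$. Since $x$ is arbitrary, the result follows. ∎

## Appendix C. Lemmas

The first lemma uses the regions introduced by Macbeath (1952), in the manner of economic cap coverings. For a ball, its exponent is the one in Dudley's (1974) approximation of convex bodies.

We need the following published fact. For a convex body $B'\subset\mathbb R^d$ and $y\in B'$,
$$\operatorname{vol}\{B'\cap(2y-B')\}\ge c_d\min\{\operatorname{vol}(B'\cap H):H\text{ a closed half-space containing }y\}, \tag{BL}$$
where $c_d>0$ depends only on $d$. Bárány and Larman (1988, Lemma 2) prove this when the left side is below a dimension-dependent fraction of $\operatorname{vol}(B')$. In the remaining case it is immediate.

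**Lemma 1.** *Let $S\subset\mathcal D$ be finite, $0<r\le1$ and $0<\tau\le1/4$. There is $S'\subset S$ with*
$$S+rB\subset S'+(1+\tau)rB,\qquad |S'|\le Cr^{-d}\tau/v(\tau).$$

*Proof.* Split $S$ into at most $Cr^{-d}$ clusters of diameter at most $\rho r/4$. It suffices to choose $C\tau/v(\tau)$ points from each. After translating and rescaling one cluster, we may assume that $r=1$ and $-S\subset B/4$. Put $B'=(1+\tau)B$.

Choose successively a boundary point $x_i$ of $S+B$ that lies outside $z_l+B'$ for all $l<i$, and then a point $z_i\in S$ with $y_i=x_i-z_i\in B$. Continue for as long as possible. Define
$$M_i=(B'-y_i)\cap(y_i-B'),\qquad R_i=(x_i+z_i+M_i)/2.$$
The ball of radius $\rho\tau$ about $y_i$ lies in $B'$. Every closed half-space containing $y_i$ therefore contains a cap of $B'$ of depth $\rho\tau$. By (BL) and (3), $\operatorname{vol}(R_i)\ge cv(\tau)$.

The sets $R_i$ are disjoint. Otherwise $x_i+z_i+m_i=x_l+z_l+m_l$ for some $l<i$, $m_i\in M_i$ and $m_l\in M_l$. Then
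$$x_i-z_l=\tfrac12(y_i-m_i)+\tfrac12(y_l+m_l)\in B',$$
contrary to the choice of $x_i$.

They also lie in a thin shell. Put $W=S+\frac{1-\tau}2\operatorname{int}B$. A point $x=z_i+(y_i+m)/2$ of $R_i$ belongs to $S+B'/2$. It cannot belong to $W$, since otherwise
$$x_i=x+(y_i-m)/2\in W+B'/2\subset S+\operatorname{int}B,$$
and $x_i$ would not be a boundary point.

Because $-S\subset B/4$ and $9\tau/4+(1+\tau)/2<(1+9\tau)(1-\tau)/2$, we have
$$W\subset S+B'/2\subset(1+9\tau)W.$$
Thus $\sum_i\operatorname{vol}(R_i)\le\{(1+9\tau)^d-1\}\operatorname{vol}(W)\le C\tau$. The selection stops after at most $C\tau/v(\tau)$ steps.

When it stops, the sets $z_i+B'$ cover the boundary of $S+B$. Each is convex and contains the origin. Every point of $S+B$ lies on a segment from the origin to a boundary point, so they cover $S+B$. ∎

**Lemma 2.** *Let $S$ be compact, $S+RB\subset\mathcal D$, and $0<a'\le R/(4\lceil\alpha\rceil)$. For $\beta\in\mathcal F$,*
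$$\int_{\mathcal D\cap\{S+(R+a')B\}}\beta_j^2\le C\int_{S+RB}\beta_j^2+C(a')^{2\alpha+1}/R.$$

*Proof.* A grid of cubes of diameter $\rho R/4$ splits $S$ into at most $CR^{-d}$ clusters $S_0$. Each point of $\mathcal D$ lies in at most $C$ of the sets $W=S_0+RB$.

Fix a cluster and move the origin to one of its points. Then $-S_0\subset RB/4$. It follows that $W$ is star-shaped about the origin and that $S_0+(R+a')B\subset\chi W$, where $\chi=1+2a'/R$.

Put $\mu=1-1/\chi\le1/(2\lceil\alpha\rceil)$. For $x\in\mathcal D\cap(\chi W\setminus W)$, the points $(1-l\mu)x$ with $1\le l\le\lceil\alpha\rceil$ lie in $W$ and within $Ca'$ of $x$. A finite difference of order $\lceil\alpha\rceil$ annihilates $P_{j,x}$, so
$$|\beta_j(x)|\le C\sum_{l=1}^{\lceil\alpha\rceil}|\beta_j\{(1-l\mu)x\}|+C(a')^\alpha.$$
Square and integrate over these $x$, using $1-l\mu\ge1/2$ and $\operatorname{vol}(\chi W\setminus W)\le Ca'R^{d-1}$. This gives
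$$\int_{\mathcal D\cap\chi W}\beta_j^2\le C\int_W\beta_j^2+C(a')^{2\alpha+1}R^{d-1}.$$
Summing over clusters completes the proof. ∎

The last lemma is the usual bias and variance expansion, made uniform and allowing for omitted covariates. Define $g_j(s)\ge0$ by
$$g_j(s)^2=\beta_j(s)^2+h^{-d}\int_{\{x\in\mathcal D:\|x-s\|\le h\}}\beta_j(x)^2\,dx.$$

**Lemma 3.** *Under (C.1)–(C.3), there are random vectors $e^A(s)$, random variables $R_n(s)$ and numbers $Q_A(s)$ with the following properties, uniformly in $s\in\mathcal D$, $A$ and $\beta\in\mathcal F$.*

*(a) $\|\tilde\beta^A(s)-\beta(s)-e^A(s)\|\le C\sum_{j\notin A}g_j(s)+R_n(s)$, where $ER_n(s)^2=o(h^{2\alpha})$.*

*(b) $0\le Q_A(s)\le Q_{A'}(s)\le Ch^{2\alpha}$ for $A\subset A'$, and*
$$E\big|E\{\|e^A(s)\|^2\mid\text{design}\}-Q_A(s)\big|=o(h^{2\alpha}).$$

*(c) Given the design, the fourth moment of $\|e^A(s)\|$ is at most $Ch^{4\alpha}$, and $e^A(s)$ and $e^A(s')$ are independent when $\|s-s'\|>2h$.*

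*Proof.* Put $\Phi=f(s)\Psi(s)$, $J=\int KUU^T$ and $J_2=\int K^2UU^T$. Integrals in this proof are over $\{x:s+hx\in\mathcal D\}$. The eigenvalues of $\Phi$ and $J$ are uniformly bounded away from zero and infinity.

Let $\varphi$ be a function on the window at $s$, with supremum norm $\|\varphi\|_\infty$ there. Bernstein's inequality at deviation $h^{\alpha/2}\|\varphi\|_\infty$ and the uniform continuity of $f\Psi$ give
$$(nh^d)^{-1}\sum_iK_iZ_iX_{ij}\varphi(s_i)=\Phi_{\cdot j}\otimes\int K(x)U(x)\varphi(s+hx)\,dx+o(1)\|\varphi\|_\infty,$$
outside an event of probability at most $\exp(-n^c)$. The bound on the $o(1)$ term is deterministic and uniform.

Let $\Omega_s$ be the design event on which this holds for every $j$, with $\varphi$ equal to $\beta_j$, to $\beta_j-P_{j,s}$, and to each entry of $U\{(\cdot-s)/h\}$. For the last choices, require it also with $K^2$ in place of $K$. On $\Omega_s$ we have $\Gamma(s)=\Phi\otimes J+o(1)$.

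The fit is linear in the responses, and
$$Y_i=\sum_{j\in A}X_{ij}P_{j,s}(s_i)+\sum_{j\in A}X_{ij}(\beta_j-P_{j,s})(s_i)+\sum_{j\notin A}X_{ij}\beta_j(s_i)+\varepsilon_i.$$
On $\Omega_s$, the four terms contribute to the components in $A$ as follows.

1. The first gives $(\beta_j(s))_{j\in A}$ exactly.
2. The second gives $(\mu_j)_{j\in A}+o(h^\alpha)$, where $\mu_j$ is the first entry of $J^{-1}\int K(x)U(x)(\beta_j-P_{j,s})(s+hx)\,dx$. Note that $|\mu_j|\le Ch^\alpha$ and that $\mu_j$ does not depend on $A$.
3. The third has norm at most $C\sum_{j\notin A}\{g_j(s)+o(1)\|\beta_j\|_\infty\}$. Equivalence of norms for the polynomial $P_{j,s}$ gives $\|\beta_j\|_\infty\le C\{g_j(s)+h^\alpha\}$.
4. The fourth is a conditionally centered Gaussian vector $\xi^A$ with covariance $\sigma^2h^{2\alpha}\{\nu_0\Phi_{AA}^{-1}+o(1)\}$, where $\nu_0=(J^{-1}J_2J^{-1})_{11}$. Here we used $(nh^d)^{-1}=h^{2\alpha}$.

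On $\Omega_s$, let $e^A(s)$ be $(\mu_j)_{j\in A}+\xi^A$, padded with zeros. Off $\Omega_s$, let it be zero. Put $Q_\emptyset=0$ and
$$Q_A(s)=\sum_{j\in A}\mu_j^2+\sigma^2h^{2\alpha}\nu_0\operatorname{tr}(\Phi_{AA}^{-1}).$$
The Schur complement formula shows that the trace increases with $A$. This proves (b). Part (c) follows from Gaussian moment bounds and the support of $K$.

On $\Omega_s$, the four contributions give (a), since the error in a component $j\notin A$ is $|\beta_j(s)|\le g_j(s)$. Off $\Omega_s$, the eigenvalue cutoff in Section 2.2 bounds the conditional second moment of every $\tilde\beta^A(s)$ by a power of $n$. Since $\Pr(\Omega_s^c)\le C\exp(-n^c)$, the error on that event can be absorbed into $R_n(s)$. ∎
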